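# Cut by Value, Not by Head Count: When Iterative Regrouping Takes the Owen Value to the Shapley Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiered federated learning can score clients by their Owen values and then rebuild the tiers from the scores. The hope is that this loop converges to the Shapley value, but the existing guarantee needs the tiers to dissolve into singletons. We analyze the loop with a fixed number of tiers.

Suppose that utility is close to a learning curve of a coalition's effective data. For power-law, logarithmic and exponential curves, cutting the ranking into tiers of equal *head count* leaves a constant error from every start, even after averaging over time. Cutting it into tiers of equal *total score* converges for every absolutely continuous, strictly increasing curve. The number of rounds does not depend on the number of clients, and the residual error vanishes with the client size, step size and model error.

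Some assumption on the utility is necessary. On one submodular game, every policy that favors stronger clients by a margin $s$ has error $\Omega(s^2)-O(1/n)$, and the exponent is optimal. Deciding whether the loop reaches the Shapley value is PSPACE-complete, even for coverage games with at most three owners per item.

## 1 Introduction

Heterogeneous federated learning (FL) groups clients into a few tiers that train submodels of different sizes. SNOWFL [1] uses these tiers as a coalition structure. It values the tiers, divides each value among the members, smooths the scores, and refills the tiers in score order under fixed capacities. Scores determine tiers, and tiers determine scores.

The supporting result, Theorem A.6 of [1], states that the Owen value converges to the Shapley value under regrouping. It assumes that groups are eventually only split and end as singletons, where the two values coincide by definition. A system with four tiers and a hundred clients never reaches that state. Random tiers would be unbiased [5, 6], but they would stop rewarding contribution.

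We ask whether a few tiers can stay sorted by value while the values become correct. Our contributions are as follows.

- **A rule that converges.** Cutting the ranking at equal total score takes the Owen value to the Shapley value on learning-curve utilities. The server needs neither the curve nor the clients' data shares (Theorems 5.1 and 5.2).
- **A converse.** On the standard curves, tiers of non-negligible mass give correct values only if their masses are equal. Equal head counts fail however the scores are smoothed (Theorem 5.3).
- **Limits for general utilities.** Sorting has a quadratic cost that no policy avoids, and convergence is PSPACE-complete to decide (Theorems 5.4 and 5.5).

## 2 Related Work

### 2.1 Client Contribution Evaluation

Shapley values [2] are widely used for data valuation [7]. Uribarri and Matakos [8] determine their exact evaluation cost under bounded interaction order. Zhou et al. [9] show that Owen attributions depend strongly on the grouping. In these works the values are not fed back into the groups. The closest work is [1], and we know of no earlier convergence analysis of its loop with a fixed number of tiers.

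### 2.2 Coalition Structures

The two-level value is due to Owen [3]. Hart and Kurz [4] study structures that players choose strategically, whereas ours are imposed by rank. Aumann and Shapley [10] proved that values are proportional to mass in non-atomic scalar games. Lemma A.1 is an elementary finite form of that fact, and we use their variation norm. Segal [11] showed that third differences govern the gain from collusion in random-order bargaining. Lemma B.1 has the same mechanism.

### 2.3 Dynamics

Our potential function is a divergence introduced by Lin [12]. Simulating space-bounded machines by threshold networks is classical [13]. The new step in our reduction is to obtain one-way influence between clients from Owen values.

## 3 Preliminaries

### 3.1 Client Valuation

Let $N=\{1,\dots,n\}$, and let $\nu$ be a monotone game with $\nu(\varnothing)=0$ and $\nu(N)=1$. Fix $G\ge2$. A *tiering* $\mathcal P=(P_1,\dots,P_G)$ is an ordered partition of $N$.

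Order the tiers uniformly at random, and then order the members of each tier uniformly at random. The Owen value $\mathrm{Ow}_i(\nu,\mathcal P)$ is the expected marginal contribution of $i$ in this order. The Shapley value $\phi$ is the case of a single block. For a vector $z$, write $z(S)=\sum_{i\in S}z_i$.

A *coverage game* has the form $\nu(S)=\sum_T a_T\mathbb 1\{S\cap T\ne\varnothing\}$ with $a_T\ge0$. Each term is an *item* with weight $a_T$ and *owners* $T$.

### 3.2 Learning-Curve Utilities

A *learning curve* is an absolutely continuous, strictly increasing function $f:[0,1]\to[0,1]$ with $f(0)=0$ and $f(1)=1$. It may be S-shaped or have unbounded slope.

**Assumption 3.1.** There are a learning curve $f$, shares $w_i>0$ summing to one, and $\eta\ge0$ with the following property. Along every ordering of $N$, the marginal contributions in the game $S\mapsto\nu(S)-f(w(S))$ have absolute values summing to at most $\eta$.

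Put $\mu=\max_i w_i$ and
$$\varepsilon=\eta+\inf_{\tilde f}\Big(2\|f'-\tilde f'\|_{L^1}+\mu\,\mathrm{Lip}(\tilde f')\Big),$$
where $\tilde f$ ranges over functions with Lipschitz derivative. Lipschitz functions are dense in $L^1$, so for fixed $f$ we have $\varepsilon\to0$ as $\eta,\mu\to0$.

## 4 Methodology

**Algorithm 1 (iterative regrouping).** Fix a smoothing rate $\alpha\in(0,1]$ and a probability vector $z_0$. For $t=0,1,\dots$:

1. Rank the clients by decreasing $z_t$, breaking ties by index.
2. Cut the ranking into $G$ consecutive tiers, giving $\mathcal P_t$.
3. Set $x_t=\mathrm{Ow}(\nu,\mathcal P_t)$ and $z_{t+1}=(1-\alpha)z_t+\alpha x_t$.

We compare two versions of step 2.

**Head-count cuts.** Each tier receives $n/G$ clients, where $G$ divides $n$.

**Value cuts.** For $1\le g<G$, the $g$-th cut follows the prefix whose total score is nearest to $g/G$. Ties go to the shorter prefix. Hence
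$$|z_t(P_g)-1/G|\le\|z_t\|_\infty. \tag{1}$$

We write $\bar x_T=\frac1T\sum_{t<T}x_t$ for the average value.

**Example.** Take $f(u)=\sqrt u$, $G=2$, $w_i\propto i$ and $n$ large. The top half of the clients holds $75\%$ of the Shapley value but receives $68.3\%$ of the Owen value. The bottom half is overpaid by $27\%$. Placing only the top $29\%$ in the first tier removes the error. Value cuts find this boundary without knowing $f$ or $w$.

## 5 Main Results

### 5.1 Value Cuts Converge

**Theorem 5.1** (Owen → Shapley with a fixed number of tiers). *For every learning curve $f$, every $G\ge2$ and every $\gamma>0$, there are $\delta,C>0$ with the following property. If Assumption 3.1 holds and $\eta,\mu,\alpha,\|z_0\|_\infty\le\delta$, then value cuts give*
$$\|x_t-\phi\|_1\le\gamma\quad\text{and}\quad\|z_t-\phi\|_1\le\gamma\qquad\text{for all }t\ge C/\alpha.$$
*In these rounds, for every $g$, the first $g$ tiers hold Shapley value within $\gamma$ of the maximum possible for that many clients.*

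For smooth concave curves, no smoothing is needed and the rate is explicit.

**Theorem 5.2** (Linear rate for every client). *Let $\eta=0$, let $f$ be concave with $\Lambda$-Lipschitz $\log f'$, and put $\kappa=f'(1)/f'(0)$. If $G\mu\le\kappa/2$, then value cuts with $\alpha=1$ and uniform $z_0$ give*
$$\max_i\Big|\log\frac{x_{t,i}}{\phi_i}\Big|\le(1-\kappa)^t\log\frac1\kappa+\frac{3\mu}{\kappa}\Big(\Lambda+\frac G\kappa\Big).$$

*Remark.* Suppose the clients fall into known data domains and the utility is a weighted sum of one learning-curve utility per domain. Cut each domain's ranking separately and merge the $g$-th pieces into tier $g$. Both theorems then apply to each domain, because a summand's Owen value depends only on the tiering induced on its domain.

### 5.2 Head-Count Cuts Fail

For a tiering, let $W_g=w(P_g)$ and $d=\max_gW_g-\min_gW_g$.

**Theorem 5.3.** *Let Assumption 3.1 hold with $f'''\ge m>0$ on $(0,1)$.*

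*(a) Every tiering satisfies $\|\mathrm{Ow}(\nu,\mathcal P)-\phi\|_1\ge\frac m{12}\,d\,\min_gW_g-2\varepsilon$.*

*(b) If all $w_i\ge b/n$, then every sequence of tierings with equal head counts satisfies*
$$\|\bar x_T-\phi\|_1\ge\frac{bm}{24}\cdot\frac1T\sum_{t<T}d_t^2-2\varepsilon.$$

*(c) Suppose also that the $n/G$ largest shares sum to at least $1/G+\sigma$, where $\sigma>0$ and $\varepsilon\le\sigma/4$. There is $c=c(f,G,\sigma)>0$ such that, for every $\alpha$ and $z_0$, head-count cuts give*
$$\liminf_{T\to\infty}\|\bar x_T-\phi\|_1\ge bc-2\varepsilon.$$

The condition on $f$ holds for $u^\beta$ with $0<\beta<1$. It also holds for the normalized forms of $\log(1+au)$, $1-e^{-au}$ and $1-(1+au)^{-\beta}$ with $a,\beta>0$.

### 5.3 General Utilities

**Theorem 5.4** (The cost of sorting is quadratic).

*(a) For every even $n$ there is a monotone submodular game whose clients form two halves $H$ and $L$, with two properties. First, every marginal contribution of a client in $H$ exceeds every marginal contribution of a client in $L$. Second, every sequence of tierings, with any number and sizes of tiers, satisfies*
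$$\|\bar x_T-\phi\|_1\ge\frac{s^2}{72}-\frac1{18n},\qquad s=\frac1T\sum_{t<T}\frac{|P_{1,t}\cap H|-|P_{1,t}\cap L|}{n/2}.$$

*(b) Fix any reference tiering and $0\le\tau\le1/(2G)$. Let each client independently keep its tier with probability $\tau$, and otherwise join a uniformly random tier. Then every coverage game satisfies*
$$|\mathbb E\,\mathrm{Ow}_i-\phi_i|\le16G^2\tau^2\phi_i.$$
*On the game in (a), the same rule can achieve $\mathbb Es=\tau$ with $\|\mathbb E\,\mathrm{Ow}-\phi\|_1\le32G^2\tau^2$.*

**Theorem 5.5.** *Fix $G\ge2$, $\alpha=1$ and either cutting rule. The input is a rational $z_0$ and a coverage game with rational weights and at most three owners per item. Deciding whether $x_t\to\phi$ is PSPACE-complete.*

## 6 Conclusion

On standard learning curves, heavier tiers receive less credit per unit of data. Sorting into equal head counts keeps recreating this imbalance. Value cuts remove it while keeping the tiers sorted.

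**Limitations and future work.** We study a fixed game and its exact Owen value, as in Appendix A of [1]. SNOWFL's implementation uses a changing additive proxy and a softmax within tiers, and our theorems do not cover that variant or its test accuracy. Value cuts let tier sizes vary, which hard device limits may forbid. Sampled values and utilities that change during training remain open.

## A Convergence of Owen to Shapley under Value Cuts

**Plain-language summary.** Members of one tier receive almost the same price per unit of data. If all tiers have equal score, the heavier ones are underrated, and they also earn the larger totals. Both effects move the scores toward the true shares.

**Standing notation.** Lay the tiers along $[0,1]$ in uniformly random order, as intervals of lengths $W_g$. Let $\psi_g$ be the expected increment of $f$ over the interval of tier $g$, so that $\sum_g\psi_g=1$. For nonempty tiers put
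$$p_g=\psi_g/W_g,\qquad y_i=p_gw_i\quad(i\in P_g).$$
Let $\underline\omega(u)$ and $\overline\omega(u)$ be the smallest and largest increments of $f$ over an interval of length $u$. Both are nondecreasing, and $\underline\omega(u)>0$ for $u>0$. Set
$$\Gamma(u)=G\big(u+\overline\omega(u)\big),\qquad \zeta=\max\{\|z_0\|_\infty,\ \eta+\overline\omega(\mu)\}.$$
Then $\Gamma(u)\to0$ as $u\to0$. Every marginal contribution is at most $\zeta$, so $\|z_t\|_\infty\le\zeta$ for all $t$.

### A.1 Two basic lemmas

**Lemma A.1** (One price per tier). *Every tiering satisfies $\|\mathrm{Ow}(\nu,\mathcal P)-y\|_1\le\varepsilon$. Also $\|\phi-w\|_1\le\varepsilon$.*

*Proof.* First take the game $\tilde f(w(S))-\tilde f(0)$ with $\tilde f'$ Lipschitz. An ordering assigns client $i$ an interval of length $w_i$. Its marginal contribution divided by $w_i$ is the mean of $\tilde f'$ on that interval.

Swapping two clients $i,j$ of one tier preserves the distribution of the ordering. The interval of $i$ before the swap and the interval of $j$ after it share their left or their right endpoint. Parametrize both linearly from that endpoint. Corresponding points are within $\mu$ of each other, so
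$$|\mathrm{Ow}_i/w_i-\mathrm{Ow}_j/w_j|\le\mu\,\mathrm{Lip}(\tilde f').$$
The $w$-weighted mean of these ratios over the tier is its price. Thus $\|\mathrm{Ow}-y\|_1\le\mu\,\mathrm{Lip}(\tilde f')$ for this game.

Replacing $\tilde f$ by $f$ changes each of $\mathrm{Ow}$ and $y$ by at most $\|f'-\tilde f'\|_{L^1}$ in $\ell_1$. Passing to $\nu$ changes $\mathrm{Ow}$ by at most $\eta$. The same argument with one block gives the second claim. ∎

**Lemma A.2** (Heavier tiers earn more). *If $W_g\ge W_h$, then*
$$\underline\omega(W_g-W_h)\le\psi_g-\psi_h\le\overline\omega(W_g-W_h).$$
*Consequently $\|y-w\|_1\le\Gamma(d)$.*

*Proof.* Pair each tier order with the order that swaps $g$ and $h$. Let $a$ be the start of the earlier of the two tiers and $e$ the end of the later. The swap changes neither, and $e-a\ge W_g+W_h$. We have
$$2\psi_h=\mathbb E\big[f(a+W_h)-f(a)+f(e)-f(e-W_h)\big], \tag{2}$$
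and likewise for $g$. Subtracting gives
$$2(\psi_g-\psi_h)=\mathbb E\big[f(a+W_g)-f(a+W_h)+f(e-W_h)-f(e-W_g)\big]. \tag{3}$$
The right side contains two increments over intervals of length $W_g-W_h$, which proves the first claim. For the second, $\|y-w\|_1=\sum_g|\psi_g-W_g|$, while $|\psi_g-1/G|\le\overline\omega(d)$ and $|W_g-1/G|\le d$. ∎

### A.2 One-step descent inequality

Define
$$V(z)=\sum_iw_i\log\frac{2w_i}{w_i+z_i}.$$
Its partial derivatives lie in $[-1,0]$ for $z\ge0$, so $V$ is $1$-Lipschitz in $\ell_1$. Together with Pinsker's inequality, this gives, for probability vectors $z$,
$$\tfrac18\|z-w\|_1^2\le V(z)\le\min\{\|z-w\|_1,\log2\}. \tag{4}$$

Fix a round and drop the index $t$. Put $Z_g=z(P_g)$ and
$$r_i=\frac{w_i}{w_i+z_i},\qquad\bar r_g=\frac{W_g}{W_g+Z_g},\qquad J_g=\sum_{i\in P_g}(w_i+z_i)(r_i-\bar r_g)^2,\qquad J=\sum_gJ_g.$$
Thus $J$ measures score errors inside tiers, and $d$ measures imbalance between tiers.

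**Lemma A.3.** *Use value cuts with $\alpha\le\frac12$ and $G\zeta\le\frac12$. Put $\xi=\varepsilon+3G\zeta+\Gamma(\alpha^{1/3})$. Then the next score vector $z^+$ satisfies*
$$V(z^+)\le V(z)-\alpha\Big(J+\frac{d\,\underline\omega(d)}{3G}-\xi\Big). \tag{5}$$
*Moreover,*
$$\|z-w\|_1\le\sqrt{8J}+Gd+G\zeta. \tag{6}$$

*Proof.* By (1), $|Z_g-1/G|\le\zeta$, so all tiers are nonempty.

**Linearization.** By Lemma A.1 and the Lipschitz bound, replacing $x$ by $y$ in the update changes $V$ by at most $\alpha\varepsilon$. Hence
$$V(z^+)-V(z)\le\alpha\varepsilon-\sum_iw_i\log(1+\alpha s_i),\qquad s_i=\frac{y_i-z_i}{w_i+z_i}.$$
For $i\in P_g$ we have $s_i\in[-1,p_g]$. For $u\ge-\frac12$ we have $u-\log(1+u)\le\min\{u^2,|u|\}$.

Tiers with $p_g\le\alpha^{-1/3}$ therefore contribute a total remainder of at most $\alpha^{4/3}$. Any other tier has $W_g<\alpha^{1/3}$ and contributes at most $\alpha p_gW_g=\alpha\psi_g\le\alpha\,\overline\omega(\alpha^{1/3})$. Thus
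$$V(z^+)-V(z)\le-\alpha\sum_ir_i(y_i-z_i)+\alpha\varepsilon+\alpha\Gamma(\alpha^{1/3}). \tag{7}$$

**Within tiers.** We have $r_iz_i=w_i-r_iw_i$ and $\sum_{i\in P_g}r_iw_i=J_g+W_g\bar r_g$. Using $W_g=\bar r_g(W_g+Z_g)$, we obtain
$$\sum_{i\in P_g}r_i(y_i-z_i)=(1+p_g)(J_g+W_g\bar r_g)-W_g=(1+p_g)J_g+\bar r_g(\psi_g-Z_g). \tag{8}$$

**Between tiers.** Let $\rho_g=W_g/(W_g+1/G)$. Then $|\bar r_g-\rho_g|\le G\zeta$, and $\sum_g|\psi_g-Z_g|\le2$. So
$$\sum_g\bar r_g(\psi_g-Z_g)\ge\sum_g\rho_g\Big(\psi_g-\frac1G\Big)-3G\zeta=\frac1G\sum_{g<h}(\rho_g-\rho_h)(\psi_g-\psi_h)-3G\zeta.$$
Every product in the last sum is nonnegative by Lemma A.2. For a heaviest tier $g$ and a lightest tier $h$, we have $\psi_g-\psi_h\ge\underline\omega(d)$ and
$$\rho_g-\rho_h=\frac{d/G}{(W_g+1/G)(W_h+1/G)}\ge\frac{d/G}{(3/2)(2/G)}=\frac d3.$$
Combining these bounds with (7) and (8) proves (5).

**Distance to the shares.** For $i\in P_g$,
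$$|z_i-w_i|=(w_i+z_i)|1-2r_i|\le2(w_i+z_i)|r_i-\bar r_g|+(w_i+z_i)|1-2\bar r_g|.$$
By Cauchy–Schwarz, the first terms sum to at most $\sqrt{8J}$. The second terms sum to $\sum_g|Z_g-W_g|\le G(d+\zeta)$. This proves (6). ∎

### A.3 Main convergence theorem

*Proof of Theorem 5.1.* Choose $\theta\in(0,1/25]$ with $\Gamma(5\sqrt\theta)\le\gamma/2$, and put
$$c=\min\Big\{\frac{\theta^2}{72},\ \frac{\theta}{9G^2}\,\underline\omega\Big(\frac\theta{3G}\Big)\Big\}>0.$$
Choose $\delta\le\frac12$ small enough that the hypotheses force $\xi\le\min\{c/2,\gamma/4\}$. In particular $G\zeta\le\theta/3$.

Suppose $V(z_t)\ge\theta$. By (4) and (6), either $J\ge\theta^2/72$ or $d\ge\theta/(3G)$. By (5), $V$ then falls by at least $\alpha c/2$. If instead $V(z_t)<\theta$, then $V$ rises by at most $\alpha\xi\le\theta$. Since $0\le V<1$, it follows that $V(z_t)\le2\theta$ for all $t\ge2/(\alpha c)$. Take $C=2/c$.

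For these $t$, (4) gives $\|z_t-w\|_1\le4\sqrt\theta$, and (1) gives $d_t\le4\sqrt\theta+2\zeta\le5\sqrt\theta$. Lemmas A.1 and A.2 yield
$$\|x_t-\phi\|_1\le2\varepsilon+\Gamma(5\sqrt\theta)\le\gamma,\qquad\|z_t-\phi\|_1\le\varepsilon+4\sqrt\theta\le\gamma.$$

Finally, let $S$ be a prefix of the ranking and let $|S'|=|S|$. Since $z_t(S)\ge z_t(S')$,
$$\phi(S)\ge\phi(S')-\|z_t-\phi\|_1. \tag{9}$$
∎

### A.4 Linear rate

*Proof of Theorem 5.2.* Concavity gives $f'(1)\le1$, so $f'(0)\le1/\kappa$ and $\zeta\le\mu/\kappa$. In particular $G\zeta\le\frac12$.

In the swap of Lemma A.1, corresponding values of $f'$ differ by a factor of at most $e^{\Lambda\mu}$. Hence
$$|\log(x_i/y_i)|\le\Lambda\mu,\qquad|\log(\phi_i/w_i)|\le\Lambda\mu. \tag{10}$$

Let $r=W_g/W_h\ge1$. By (2) and (3), $\psi_h\le W_hf'(0)$ and $\psi_g-\psi_h\ge(W_g-W_h)f'(1)$. Thus
$$\psi_g/\psi_h\ge1+\kappa(r-1)\ge r^\kappa.$$
For the other direction put $q=\mathbb Ef'(a+W_h)$. Both intervals in (3) lie to the right of $a+W_h$, so $\psi_g-\psi_h\le(W_g-W_h)q$. By (2), $2\psi_h\ge W_h(q+f'(1))\ge(1+\kappa)W_hq$. Thus
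$$\psi_g/\psi_h\le1+\tfrac2{1+\kappa}(r-1)\le r^{2/(1+\kappa)}\le r^{2-\kappa}.$$
Together these give $|\log(p_g/p_h)|\le(1-\kappa)\log r$.

Let $D_t=\max_i\log(z_{t,i}/w_i)-\min_i\log(z_{t,i}/w_i)$. By (1), in round $t$,
$$\log r\le D_t+\log\frac{1+G\zeta}{1-G\zeta}\le D_t+3G\zeta.$$
Since $z_{t+1}=x_t$, (10) now gives
$$D_{t+1}\le(1-\kappa)D_t+3G\mu/\kappa+2\Lambda\mu.$$
Also $D_1\le\log(1/\kappa)$, because $x_{0,i}/w_i\in[f'(1),f'(0)]$. Both $x_t$ and $w$ sum to one, so $|\log(x_{t,i}/w_i)|\le D_{t+1}$. Solving the recursion and applying (10) finishes the proof. ∎

## B Failure of Head-Count Cuts

**Plain-language summary.** A heavier tier earns more in total but less per unit. With equal head counts, every unbalanced round raises the average client's price, so errors cannot cancel over time.

### B.1 The price lemma

**Lemma B.1.** *If $f'''\ge m$ and $W_g\ge W_h>0$, then $p_h-p_g\ge\frac m{12}(W_g-W_h)$.*

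*Proof.* We have $p_g=\mathbb Ef'(U_g)$, where $U_g$ is uniform on the interval of tier $g$. Write $f'(u)=mu^2/2+k(u)$ with $k$ convex.

Condition on a pair of orders as in Lemma A.2, and put $\ell=e-a$ and $o=(a+e)/2$. Then $U_g$ is uniform on $[a,a+W_g]$ or on $[e-W_g,e]$, with equal probability. The same holds for $h$, so both variables are symmetric about $o$.

We claim that $|U_h-o|$ stochastically dominates $|U_g-o|$. Consider the probability of lying within distance $u$ of $\{a,e\}$. If $u\ge W_h$, it equals one for $U_h$. If $u<W_h$, then, because $\ell\ge W_g+W_h$, it equals $u/W_h$ for $U_h$ and $u/W_g$ for $U_g$. This proves the claim. Since $k(o+u)+k(o-u)$ is nondecreasing in $u\ge0$, we get $\mathbb Ek(U_h)\ge\mathbb Ek(U_g)$.

For the quadratic part, the conditional variance of $U_g$ is $\ell^2/4-\ell W_g/2+W_g^2/3$. Each other tier lies between $g$ and $h$ with probability $\frac13$, so $\mathbb E\ell=\frac13+\frac23(W_g+W_h)$. Therefore
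$$\mathbb EU_h^2-\mathbb EU_g^2=(W_g-W_h)\Big(\frac{\mathbb E\ell}2-\frac{W_g+W_h}3\Big)=\frac{W_g-W_h}6.$$
Multiplying by $m/2$ completes the proof. ∎

### B.2 Proof of Theorem 5.3

**(a)** We may assume that $d>0$ and that no tier is empty. We have $\|y-w\|_1=\sum_gW_g|p_g-1|$. Keep only a heaviest and a lightest tier, and apply Lemmas B.1 and A.1.

**(b)** Since $\sum_gW_gp_g=1$, each round satisfies
$$\frac1n\sum_i\Big(\frac{y_i}{w_i}-1\Big)=\frac1G\sum_{g<h}(W_g-W_h)(p_h-p_g)\ge\frac m{12}\sum_g\Big(W_g-\frac1G\Big)^2\ge\frac{md^2}{24}.$$
Average over $t$. Since $nw_i\ge b$, the averaged left side is at most $\|\bar y_T-w\|_1/b$. Now apply Lemma A.1.

**(c)** The argument for (9), with $w$ in place of $\phi$, gives
$$d_t\ge W_{1,t}-1/G\ge\sigma-\|z_t-w\|_1.$$
Summing $\|z_{t+1}-w\|_1\le(1-\alpha)\|z_t-w\|_1+\alpha\|x_t-w\|_1$ gives
$$\sum_{t<T}\|z_t-w\|_1\le\frac2\alpha+\sum_{t<T}\|x_t-w\|_1.$$
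Hence
$$\sigma\le\frac1T\sum_{t<T}\big(d_t+\|y_t-w\|_1\big)+\varepsilon+\frac2{\alpha T}.$$
Choose $d_*>0$ with $d_*+\Gamma(d_*)\le\sigma/4$. A summand is at most $\sigma/4$ when $d_t\le d_*$, and it is always at most $3$. So the rounds with $d_t>d_*$ have lower density at least $\sigma/6$. Part (b) gives the claim with $c=m\sigma d_*^2/144$. ∎

## C General Utilities

**Plain-language summary.** Three-way interactions already make Owen values depend on who shares a tier. They can be arranged to penalize all sorting, or to carry out a computation.

### C.1 Three-client interactions

Let $u_T(S)=\mathbb 1\{T\subseteq S\}$. Reversing the random order shows that $u_T$ has the same Owen value as a unit item owned by $T$. Each $i\in T$ receives its probability of being first in $T$.

For $|T|\le2$ this probability is $1/|T|$. For $T=\{i,j,l\}$, let $C_{ij}$ indicate that $i$ and $j$ share a tier. Then
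$$\mathrm{Ow}_i-\tfrac13=\tfrac1{12}(2C_{jl}-C_{ij}-C_{il}). \tag{11}$$
Indeed, if exactly two owners share a tier, they receive $\frac14$ each and the third receives $\frac12$. Otherwise each receives $\frac13$.

### C.2 Proof of Theorem 5.4

**(a)** Let $n=2k$, $s_H=|S\cap H|$ and $s_L=|S\cap L|$. Define
$$v(S)=\frac{9s_H+4s_L}k-\frac1{k^2}\binom{|S|}2+\frac1{k^3}\Big[s_H\binom{s_L}2-s_L\binom{s_H}2\Big].$$
The last term has first differences of absolute value at most $1/k$ and second differences at most $1/k^2$. So $v$ is submodular. Marginal contributions are at least $6/k$ on $H$ and lie in $[1/k,5/k]$ on $L$. Also $11<v(N)\le12$. Put $\nu=v/v(N)$.

Let $\chi_i=1$ on $H$ and $\chi_i=-1$ on $L$. In the expansion of $v$ in the games $u_T$, triples of type $HLL$ have coefficient $k^{-3}$ and triples of type $HHL$ have coefficient $-k^{-3}$. There are no other terms of size at least three.

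Apply (11) to $\langle\chi,\mathrm{Ow}(v)-\phi(v)\rangle$. The coefficient of $C_{jl}$ is $4k/(12k^3)$ for a pair in the same half, and $-4(k-1)/(12k^3)$ for a mixed pair. With $H_g=|P_g\cap H|$ and $L_g=|P_g\cap L|$, this gives
$$\langle\chi,\mathrm{Ow}(v)-\phi(v)\rangle=\frac1{3k^3}\Big[\frac k2\sum_g(H_g-L_g)^2-k^2+\sum_gH_gL_g\Big]\ge\frac16\Big(\frac{H_1-L_1}k\Big)^2-\frac1{3k}.$$
Average over rounds and use Jensen's inequality. The $\ell_1$ error for $v$ is at least $s^2/6-1/(3k)$, and the error for $\nu$ is at least one twelfth of that.

**(b)** We use random arrival times, as in [14]. Assign the tiers uniformly at random to $G$ equal slots of $[0,1]$, and give each client a uniform time in its tier's slot. Let $I_j$ be the slot of the reference tier of $j$, and put $q_j=G\mathbb 1_{I_j}-1$. Given the slots, the arrival times are independent with densities $1+\tau q_j$. So $i\in T$ is first in $T$ with probability
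$$Q(\tau)=\mathbb E\int_0^1(1+\tau q_i(u))\prod_{j\in T\setminus\{i\}}\Big(1-u-\tau\int_0^uq_j\Big)\,du.$$
This polynomial has $Q(0)=1/|T|$. It has $Q'(0)=0$, because $\mathbb Eq_j(u)=0$.

For complex $|\tau|\le1/(2G)$, the first factor has modulus at most $3/2$, and each other factor has modulus at most $1-u/2$. Hence $|Q|\le3/|T|$. The maximum principle applied to $(Q(\tau)-Q(0))/\tau^2$ gives
$$|Q(\tau)-1/|T||\le16G^2|\tau|^2/|T|.$$
Summing over items proves the claim for coverage games.

For the game in (a), the coefficients of $\nu$ on the games $u_T$ have absolute sum at most $(13+2+1)/11<2$. This gives the $\ell_1$ bound. The reference tiering $P_1=H$, $P_2=L$ gives $\mathbb Es=\tau$. ∎

### C.3 Proof of Theorem 5.5

**Membership.** By (11), one round can be computed in polynomial time, and each tiering determines the next. Simulate $G^n$ rounds using a counter. Then test whether the tiering is fixed and its Owen value equals $\phi$.

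**A switching network.** Consider nodes $1,\dots,k$ with states $s_i=\pm1$ (on or off), and set $s_0=1$. All nodes update simultaneously to the sign of
$$F_i(s)=b_i+s_i\sum_{0\le j\le k,\ j\ne i}e_{ij}s_j. \tag{12}$$
An AND or OR of literals of other nodes is the sign of a nonvanishing integer affine form $\ell$. Choose $M>\max|\ell|$. Two kinds of node then have the form (12):

- A *toggle*, with $F_i=-s_i\ell$, flips exactly when its condition holds.
- A *pulse*, with $F_i=-s_i\ell-M(1+s_i)$, is on next exactly when it is off now and its condition holds.

Take a PSPACE language and an input. Use a deterministic machine with a binary tape of polynomial length that clears its tape and halts on acceptance, and runs forever otherwise. Call a pair (machine state, head position) a *line*. Build three groups of nodes:

- For each non-halting line and each symbol, a *branch* pulse. Its condition is that the line's node is on and the scanned cell holds that symbol.
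- For each line, a pulse. Its condition is the OR of the branches leading to it.
- For each cell, a toggle. Its condition is the OR of the branches that change it.

Start with the input on the tape and with the initial line as the only active pulse. Two network steps simulate one machine step. On acceptance, the network reaches the all-off state and stays there. Otherwise its state changes at every step.

**Embedding.** Create clients $i,\bar i$ for each node, four anchors $0,0',\bar0,\bar0'$, and $(G-2)(k+2)$ fillers. We encode a state $s$ as follows. Tier 1 contains $0$ and $0'$, together with $i$ if $s_i=1$ and $\bar i$ otherwise. Tier 2 contains the partners of these clients. The fillers occupy fixed places in the other tiers.

Put $s_{\bar j}=-s_j$. In an encoded tiering, $i$ and $\bar i$ are always apart. So an item of weight $8$ owned by $\{i,\bar i,j\}$ pays
$$3-s_is_j\ \text{ to }i,\qquad3+s_is_j\ \text{ to }\bar i,\qquad2\ \text{ to }j.$$
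Client $j$ influences the pair and is not influenced in return. For each nonzero $e_{ij}$, add such an item with weight $8|e_{ij}|$. Its third owner is $j$ if $e_{ij}<0$, and $\bar j$ otherwise. Up to constants, $i$ now receives $F_i(s)$ and $\bar i$ receives $-F_i(s)$.

**Calibration.** Let $\beta=\mathrm{Ow}-\phi$ at the all-off tiering. We add items to make $\beta=0$. For a node client $c$:

- An item $\{c,0,\bar0\}$ of weight $\lambda$ always pays $c$ the amount $\lambda/4$, and lowers $\beta_c$ by $\lambda/12$.
- Items $\{c,0,0'\}$ and $\{c,\bar0,\bar0'\}$, each of weight $\lambda$, together always pay $c$ the amount $5\lambda/6$, and raise $\beta_c$ by $\lambda/6$.

These items affect only $c$ and the anchors, so we can set every such $\beta_c$ to zero. Fillers already have $\beta=0$, so the four anchor entries now sum to zero. By (11), the four triples of anchors change those entries in the directions
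$$(-1,-1,2,0),\quad(-1,-1,0,2),\quad(2,0,-1,-1),\quad(0,2,-1,-1).$$
These vectors span the sum-zero subspace and add up to zero. A nonnegative combination of them therefore cancels the rest of $\beta$.

**Sorting.** Items with one owner add constants and do not change $\beta$. Choose them so that, in every encoded tiering:

- clients $i$ and $\bar i$ receive $K+F_i(s)$ and $K-F_i(s)$;
- anchors $0,0'$ receive more than $K$, and $\bar0,\bar0'$ receive less;
- fillers receive distinct constants below all other values, in their tier order.

All values lie within some $B$ of $K$, where $B$ does not depend on $K$. Take $K>6nB$, large enough that all weights are nonnegative. Every number has polynomial bit length.

Head-count cuts now produce the encoding of the next network state. Value cuts do the same. Indeed, the prefix of $gn/G$ clients is within $2nB$ of its target, and every other prefix is at least $K-B-2nB>2nB$ away.

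Choose $z_0$ with entries within $B$ of $K$ that encodes the initial state, and normalize $z_0$ and the game. If the machine accepts, then $x_t=\phi$ from some round on. Otherwise the tiering never becomes constant. Since $x_t$ takes finitely many values and determines the next tiering, $x_t$ then does not converge. ∎
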